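# Building maximal vector packing dual-feasible functions from one-dimensional ones: depth and worst-case bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the maximal dual-feasible functions of the $m$-dimensional vector packing problem, $m\ge2$. They are known to be exactly the superadditive and symmetric functions from $[0,1]^m$ to $[0,1]$. We strengthen this description to a constructive and quantitative one. On any finite set, every maximal function is within $\varepsilon$ of a function built from the coordinate projections by $O(\varepsilon^{-1}\log m)$ layers of convex combinations and compositions with one-dimensional functions. The depth does not depend on the function or on the set. For continuous functions, the approximation holds on the whole cube. For $\varepsilon\le1/8$, the depth is optimal up to a constant factor when $m$ is fixed, and also when $\varepsilon\ge m^{-\gamma}$ with $\gamma<1$ fixed.

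We also prove that the worst-case ratio between the column generation bound and the best bound of depth $t\ge1$ is $\Theta(1+m/t)$. For fixed $m$, it tends to exactly 2 as $t$ grows. Our results bound the number of layers, not their size.

*Keywords:* Dual-feasible functions; Vector packing problem; Worst-case analysis; Chvátal–Gomory rounding

## 1. Introduction

In the $m$-dimensional vector packing problem ($m$D-VPP), items with sizes in $[0,1]^m$ must be assigned to as few bins as possible, with a load of at most 1 in each coordinate of each bin. Column generation gives a strong lower bound for this problem, but it is expensive to compute (Caprara and Toth, 2001). Dual-feasible functions avoid this computation by supplying dual solutions through a formula. The one-dimensional functions are surveyed in Clautiaux et al. (2010).

Alves et al. (2014) introduced the $m$-dimensional functions. Their main theorem states that such a function is maximal if and only if it is superadditive and symmetric. They also showed that maximality is preserved by convex combinations and by composition with a maximal one-dimensional function. Their characterization tests a given function, but it does not say which functions these two operations produce, or how many steps they need. Later structural work by Köppe and Wang (2018) concerns extreme functions of one variable.

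The closest results on these questions come from cutting plane theory. Chvátal (1973) proved that repeated rounding reaches the integer hull of a polytope, and Blair and Jeroslow (1982) represented value functions of integer programs by nested rounding functions. The number of rounds depends on the instance, and it is unbounded already for two variables. Chételat and Lodi (2022) optimized such nested functions as one trains a neural network.

For polytopes in $[0,1]^n$, Eisenbrand and Schulz (2003) proved that $O(n^2\log n)$ rounds suffice, and Del Pia (2026) obtained the optimal order $n^2$. For 0/1 packing problems, Eisenbrand et al. (2026) showed that $O(r^2+r\log(1/\varepsilon))$ rounds give, up to a factor $1+\varepsilon$, every valid inequality supported on the columns that sum to at least 1 over some selection of $r$ rows. Here $r$ may have to be of order $m$. Bodur et al. (2018) studied aggregation cuts, one round of which plays the role of one of our layers. They proved that a round gains at most a factor 2, so that $\Omega(\log m)$ rounds may be needed to reach a constant gap.

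In this paper, we obtain bounds that depend only on $m\ge2$ and on the accuracy. The number of items, their sizes and their multiplicities in a pattern are arbitrary.

1. A function is maximal if and only if, for each $\varepsilon$ and on each finite set, it is within $\varepsilon$ of a composition of depth $O(\varepsilon^{-1}\log m)$ (Theorem 1). One classical family of one-dimensional functions suffices.
2. For $\varepsilon\le1/8$, depth $\Omega(\varepsilon^{-1}\log(2+\varepsilon m))$ is necessary, even if all one-dimensional maximal functions are allowed (Theorem 2).
3. The worst-case ratio of depth $t\ge1$ to the column generation bound lies between $\max\{2,m/(e(t+1))\}$ and $2+O(m/t+\sqrt{m/t})$ (Theorem 3). A constant ratio thus requires depth $\Theta(m)$, and no fixed depth guarantees a ratio below 2.

Exact representation on a finite set with no bound on the depth, which is part (iii) of Theorem 1, is essentially Chvátal's theorem. The depth bounds are our contribution.

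Section 2 fixes the notation, and Section 3 lists the known facts that we use. In Section 4, we prove the characterization and the lower bound on the depth. Section 5 treats the resulting bounds for the $m$D-VPP, and Section 6 concludes.

## 2. The vector packing problem

### 2.1. Definition and notation

We write $\mathbb N=\{0,1,2,\dots\}$, $w=(1,\dots,1)\in\mathbb R^m$, and $e_i$ for a unit vector. Vectors are compared componentwise, $|\cdot|$ is the Euclidean norm of a vector, and $\log$ has base 2. All constants in $O(\cdot)$ are absolute.

An instance consists of distinct nonzero items $l_1,\dots,l_n\in[0,1]^m$ and positive integer demands $b_1,\dots,b_n$. A *pattern* is a vector $a\in\mathbb N^n$ with $\sum_i a_il_i\le w$. There are finitely many patterns, and each unit vector is one. For $c\in\mathbb R^n_+$, let

$$\omega(c):=\max\{c\cdot a: a\text{ is a pattern}\}.$$

Let $\sigma_i$ be the largest coordinate of $l_i$, and fix an index $d(i)$ at which it is attained. Since $\lfloor1/\sigma_i\rfloor\ge1/(2\sigma_i)$ copies of item $i$ fit into a bin,

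$$c_i/\sigma_i\le2\omega(c).\tag{1}$$

The *restriction* of $c$ to a set of items is obtained by setting its other entries to zero. For a function $h$ on $[0,1]^m$, we put $h(L):=(h(l_1),\dots,h(l_n))$.

### 2.2. The column generation bound

The column generation bound $z_{CG}$ is the least total weight of a nonnegative combination of patterns that covers the demands. By linear programming duality,

$$z_{CG}=\max\{b\cdot c: c\ge0,\ \omega(c)\le1\}.\tag{2}$$

## 3. Dual-feasible functions

A function $f:[0,1]^m\to[0,1]$ is a *vector packing dual-feasible function* (VP-DFF) if $\sum_jf(x_j)\le1$ for every finite family of points with $\sum_jx_j\le w$. It is *maximal* (a VP-MDFF) if no other VP-DFF is at least as large everywhere. For $m=1$, we speak of DFFs and MDFFs. Every VP-DFF has $f(0)=0$ and $\omega(f(L))\le1$, so $z[f]:=b\cdot f(L)\le z_{CG}$.

We use the following facts.

**(D1)** A function $f:[0,1]^m\to[0,1]$ is a VP-MDFF if and only if $f(x)+f(y)\le f(x+y)$ whenever $x+y\le w$ (superadditivity), and $f(x)+f(w-x)=1$ for all $x$ (symmetry). Such a function is non-decreasing (Alves et al., 2014, Theorems 1 and 2).

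**(D2)** The projections $x\mapsto x_d$ are VP-MDFFs. So are convex combinations of VP-MDFFs, and compositions $g\circ h$ of an MDFF $g$ with a VP-MDFF $h$ (Alves et al., 2014, Propositions 1, 2 and 5).

**(D3)** For real $\lambda\ge1$, the function of Burdet and Johnson (1977),

$$g_\lambda(y):=\frac1{\lfloor\lambda\rfloor}\left(\lfloor\lambda y\rfloor+\max\left\{0,\frac{\operatorname{frac}(\lambda y)-\operatorname{frac}(\lambda)}{1-\operatorname{frac}(\lambda)}\right\}\right),$$

is an MDFF (see Clautiaux et al., 2010). Here $\operatorname{frac}(y)=y-\lfloor y\rfloor$. Note that $g_1$ is the identity, and that $g_\lambda(y)\ge\lfloor\lambda y\rfloor/\lfloor\lambda\rfloor$.

**(D4)** Every VP-DFF is dominated by a VP-MDFF. This follows from Zorn's lemma, since the supremum of a chain of VP-DFFs is a VP-DFF. In particular, if $c\ge0$ and $\omega(c)\le1$, some VP-MDFF has $f(L)\ge c$: start from the function equal to $c_i$ at $l_i$ and to zero elsewhere.

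## 4. Generating the maximal functions

In this section, we define the depth of a composition and relate it to a sequence of linear relaxations. We then estimate how fast these relaxations improve, and deduce the characterization. The last subsection shows which depth is necessary.

### 4.1. Definitions

**Definition 1.** Let $\mathcal F_0$ be the set of convex combinations of the $m$ projections. Let $\mathcal F_{t+1}$ be the set of finite convex combinations of functions $g\circ h$, where $g$ is an MDFF and $h\in\mathcal F_t$. The classes $\mathcal B_t\subseteq\mathcal F_t$ are defined in the same way, using only the functions $g_\lambda$. We call $t$ the *depth*.

These classes are convex and increase with $t$. By (D2), they consist of VP-MDFFs. The functions $g(u^\top x)$ of Class I in Alves et al. (2014) belong to $\mathcal F_1$. Our upper bounds will hold for $\mathcal B_t$, and our lower bounds for $\mathcal F_t$.

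Fix the items. For $c\in\mathbb R^n_+$, let

$$P_t:=\{\xi\in\mathbb R^n_+: h(L)\cdot\xi\le1\text{ for all }h\in\mathcal B_t\},\qquad V_t(c):=\max_{\xi\in P_t}c\cdot\xi .$$

Then $P_0=\{\xi\ge0:\sum_i\xi_il_i\le w\}$. The sets $P_t$ are compact, decrease with $t$, and contain all patterns. Each $V_t$ is subadditive, positively homogeneous and non-decreasing.

On $P_0$, we have $\sum_{i:d(i)=d}\sigma_i\xi_i\le1$ for every $d$. Hence, if $c$ is supported on items with $d(i)$ in a set $J$ of coordinates, then

$$V_0(c)\le|J|\,\max_i c_i/\sigma_i.\tag{3}$$

**Lemma 1.**

(a) *If $V_t(c)<\lambda$, then $c\le\lambda h(L)$ for some $h\in\mathcal B_t$.*

(b) *If $p\in\mathbb N^n$, $K\ge1$ is an integer and $V_t(p)<K+1$, then $p\le Kh(L)$ for some $h\in\mathcal B_{t+1}$.*

(c) *For all $p\in\mathbb N^n$, we have $V_{t+1}(p)\le\lfloor V_t(p)\rfloor$.*

**Proof.** (a) The set $Y=\{h(L):h\in\mathcal B_t\}-\mathbb R^n_+$ is convex. If $c/\lambda\notin Y$, there is $\xi\ne0$ with $y\cdot\xi\le c\cdot\xi/\lambda$ for all $y\in Y$, and necessarily $\xi\ge0$. The number $\alpha=\sup_{h\in\mathcal B_t}h(L)\cdot\xi$ is positive, because the average of the projections is positive on every item. Then $\xi/\alpha\in P_t$ and $c\cdot\xi/\alpha\ge\lambda$, a contradiction.

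(b) Choose $\lambda$ with $\max\{K,V_t(p)\}<\lambda<K+1$, and take $h$ from (a). Since $p_i$ is an integer, (D3) gives $g_\lambda(h(l_i))\ge\lfloor\lambda h(l_i)\rfloor/K\ge p_i/K$.

(c) If $p\ne0$, then $V_t(p)\ge1$, and we apply (b) with $K=\lfloor V_t(p)\rfloor$. The case $p=0$ is trivial. □

### 4.2. General properties of the relaxations

For $T\in\mathbb N^n$, call $\xi\in P_0$ *$T$-admissible* if, for each $i$, either $\xi_i$ is an integer or $\xi_i\ge T_i$. Let $\mu_T(c)$ be the maximum of $c\cdot\xi$ over these points.

The next lemma is our main tool. Eisenbrand and Schulz (2003) and Eisenbrand et al. (2026) lower an integer right-hand side in two rounds, by emptying the optimal face and then rounding. We use the same step. They prepare it by an induction over faces of the 0/1 cube, which is not available for general integer variables. Instead, we treat a family of tilted objectives simultaneously, with a quadratic penalty on the tilt.

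**Lemma 2.** *Let $p,T\in\mathbb N^n$, let $M\ge1$ and $s,r\ge0$ be integers, and put $q=p+2T/M$. Then*

$$V_{s+2r+1}(p)\le\max\{\mu_T(q),\ V_s(q)-r/M\}.$$

**Proof.** For $S\in\mathbb N^n$ with $S\le T$, let $p^S=Mp+2S$, so that $p^S\le Mq$. Define

$$v_t:=\max_S\big(V_t(p^S)-|S|^2\big).$$

The sequence $v_t$ is non-increasing. Taking $S=0$ gives $MV_t(p)\le v_t$, and Lemma 1(c) gives $v_{s+1}\le\lfloor MV_s(q)\rfloor$. It therefore suffices to prove the following claim and apply it up to $r$ times.

*If $v>M\mu_T(q)$ is an integer and $v_t\le v$, then $v_{t+2}\le v-1$.*

Fix $S$. If $S_i<T_i$, the integer vector $p^S+e_i$ is the average of $p^S$ and $p^{S+e_i}$. Hence $V_t(p^S+e_i)\le v+|S|^2+S_i+\frac12$, and Lemma 1(c) yields

$$V_{t+1}(p^S+e_i)\le v+|S|^2+S_i.\tag{4}$$

If $S_i>0$, the same argument with $S-e_i$ yields

$$V_{t+1}(p^S-e_i)\le v+|S|^2-S_i.\tag{5}$$

Suppose that some $\xi\in P_{t+1}$ has $p^S\cdot\xi\ge v+|S|^2$. By (4), $\xi_i\le S_i$ whenever $S_i<T_i$. By (5) and $\xi\ge0$, we have $\xi_i\ge S_i$ for all $i$. So $\xi$ is $T$-admissible, and

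$$v\le p^S\cdot\xi\le Mq\cdot\xi\le M\mu_T(q),$$

a contradiction. Thus $V_{t+1}(p^S)<v+|S|^2$, and Lemma 1(c) gives $V_{t+2}(p^S)\le v-1+|S|^2$. This holds for every $S$, which proves the claim. □

**Lemma 3.** *Let $c\ge0$, $T\in\mathbb N^n$ and $Z=\{i:T_i=0\}$. Put $\tilde c_i=(1+1/T_i)c_i$ for $i\notin Z$, and $\tilde c_i=c_i$ for $i\in Z$. Then*

$$\mu_T(c)\le\omega(\tilde c)+m\max_{i\in Z}c_i,$$

*where an empty maximum is zero. In particular, $V_0(c)\le\omega(c)+m\max_ic_i$.*

**Proof.** Take an optimal $T$-admissible point $\xi$. With the coordinates outside $Z$ fixed, the others solve a linear program with $m$ constraints. We may therefore assume that at most $m$ of them are nonzero.

The vector $a=\lfloor\xi\rfloor$ is a pattern. Rounding down loses at most $m\max_{i\in Z}c_i$ on $Z$. For $i\notin Z$, either $\xi_i=a_i$ or $a_i\ge T_i$, so $\xi_i\le(1+1/T_i)a_i$. This proves the bound. The last assertion is the case $T=0$. □

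We now apply Lemma 2 at three levels of accuracy: a constant factor, a small relative error, and a small error per item. The first application merges groups in pairs, as in the classical derivation of clique inequalities in logarithmically many rounds.

**Lemma 4.** *Let $p\in\mathbb N^n$, and let $K\ge1$ be an integer with $\omega(p)\le K$.*

(a) *If $V_s(p)\le AK$ for an integer $A\ge1$, then $V_{s+7AK}(p)\le6K$.*

(b) *If $p$ is a sum of at most $2^j$ vectors of $\mathbb N^n$, each with $V_s\le6K$, then $V_{s+84Kj}(p)\le6K$.*

(c) *$V_t(p)\le6K$ for $t=84K\lceil\log m\rceil$.*

**Proof.** (a) Let $M=1$, and let $T$ be the indicator vector of the support of $p$. Then $q\le3p$, and Lemma 3 gives $\mu_T(q)\le2\omega(q)\le6K$. Apply Lemma 2 with $r=3AK$.

(b) Add the vectors in pairs. Each sum has $\omega\le K$ and $V_s\le12K$, so (a) brings its value back to $6K$ after $84K$ layers. Repeat this $j$ times.

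(c) Split $p$ into $m$ restrictions according to $d(i)$. Each has $V_0\le2K$ by (1) and (3). Apply (b). □

**Lemma 5.** *Let $p\in\mathbb N^n$, and let $K\ge1$ be an integer with $\omega(p)\le K$ and $V_s(p)\le6K$. For every power of two $k\ge1$, we have $V_t(p)\le(1+8/k)K$ for some $t=s+O(K+mk^2)$.*

**Proof.** We proceed in stages $j=1,2,4,\dots,k$. Stage $j$ starts at a depth $s'$ with $V_{s'}(p)\le(1+16/j)K$, and it ends with the bound $(1+8/j)K$. The hypothesis allows the first stage to start, and each stage provides the bound needed by the next.

In stage $j$, let $T_i=j$ if $p_i\ge K/(mj)$, and $T_i=0$ otherwise. Let $M=\lceil mj^3/K\rceil$. If $T_i=j$, then $2T_i/M\le2K/(mj^2)\le2p_i/j$. Hence $q\le(1+2/j)p$.

Lemma 3 gives $\mu_T(p)\le(1+1/j)K+K/j$. Therefore

$$\mu_T(q)\le(1+2/j)^2K\le(1+8/j)K,$$

$$V_{s'}(q)\le(1+2/j)(1+16/j)K\le(1+50/j)K.$$

Lemma 2 with $r=\lceil42KM/j\rceil$ completes the stage. Since $KM/j\le mj^2+K/j$, the stage uses $O(K/j+mj^2)$ layers. Summing over $j$ gives the result. □

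**Lemma 6.** *Let $m\ge2$ and $p\in\mathbb N^n$, and let $u$ be the indicator vector of the support of $p$. If $K\ge1$ is an integer with $\omega(p+7u)\le K$, then $V_t(p)\le K$ for some $t=O(K\log m)$.*

**Proof.** First, we reach a relative error of order $\sqrt{m/K}$. Then, we halve it $O(\log m)$ times, and show that the last stage removes it.

Let $k$ be the largest power of two with $mk^2\le K$, or $k=1$ if $K<m$. In both cases, $2k>\sqrt{K/m}$. Lemma 4(c), followed by Lemma 5 if $K\ge m$, gives the bound $(1+8/k)K$ for $p$ at depth $O(K\log m)$.

Let $T_i=\min\{p_i,\lfloor K/p_i\rfloor+1\}$ on the support of $p$, and $T_i=0$ elsewhere. Then $T\le p$ and $T_i\le\sqrt K+1$.

Let $\xi$ be $T$-admissible and $a=\lfloor\xi\rfloor$. If $p_i>0$ and $\xi_i$ is not an integer, then $T_i\le a_i\le\lfloor K/p_i\rfloor$, because $a$ is a pattern and $\omega(p)\le K$. This forces $T_i=p_i$, and hence $a_i\ge p_i$. It follows that

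$$p\cdot(\xi-a)\le u\cdot a.\tag{6}$$

In particular, $\mu_T(p)\le\omega(p+u)\le K$.

Now perform stages $M=2k,4k,\dots$, ending with the first $M\ge\sqrt K$. There are at most $1+\lceil\frac12\log m\rceil$ stages. Stage $M$ starts at a depth $s$ with $V_s(p)\le(1+16/M)K$. The vector $q=p+2T/M$ satisfies $q\le(1+2/M)p$, so $V_s(q)\le(1+50/M)K$. Lemma 2 with $r=50K$ gives

$$V_{s+101K}(p)\le\max\{\mu_T(q),K\}\le(1+2/M)K.$$

This is enough to start the next stage.

In the last stage, $2T_i/M\le4$, so $q\le p+4u$. We also have $q\le3p$. By (6), every $T$-admissible $\xi$ satisfies

$$q\cdot\xi=q\cdot a+q\cdot(\xi-a)\le(p+4u)\cdot a+3u\cdot a\le K.$$

Thus $\mu_T(q)\le K$, and the last stage ends with the bound $K$. □

### 4.3. A constructive characterization

**Theorem 1.** *There is an absolute constant $C$ such that, for every $m\ge2$ and every $f:[0,1]^m\to[0,1]$, the following are equivalent:*

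(i) *$f$ is a VP-MDFF;*

(ii) *for every $\varepsilon\in(0,1]$ and every finite $X\subseteq[0,1]^m$, there is $h\in\mathcal B_t$ with $t\le C\varepsilon^{-1}\log m$ and $|f-h|\le\varepsilon$ on $X$;*

(iii) *on every finite subset of $[0,1]^m$, $f$ coincides with a function of $\bigcup_t\mathcal B_t$.*

*If $f$ is a continuous VP-MDFF, then (ii) also holds for $X=[0,1]^m$.*

**Proof.** Each condition in (D1) involves at most three points and is preserved by limits. Hence (ii) and (iii) each imply (i).

Assume (i), and let $X$ be finite and nonempty. Enlarge $X$ so that it is closed under $x\mapsto w-x$, and take its nonzero points as the items. If $h$ is a VP-MDFF and $h\ge f-\varepsilon$ on the items, then this also holds at $0$. By symmetry, every $x\in X$ satisfies

$$h(x)=1-h(w-x)\le1-f(w-x)+\varepsilon=f(x)+\varepsilon.$$

So it suffices to bound $h$ from below on the items.

To prove (ii), let $K=\lceil8/\varepsilon\rceil$ and $p_i=\max\{0,\lfloor Kf(l_i)\rfloor-7\}$. With $u$ as in Lemma 6, we have $p+7u\le Kf(L)$, and hence $\omega(p+7u)\le K$. Lemmas 6 and 1(b) give $h\in\mathcal B_t$, with $t=O(K\log m)$, such that

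$$h(l_i)\ge p_i/K\ge f(l_i)-8/K\ge f(l_i)-\varepsilon.$$

To prove (iii), consider the rational polytope $\{c\ge0:\omega(c)\le1\}$, which contains $f(L)$. Each vertex has the form $p/K$, with $p\in\mathbb N^n$, $K$ a positive integer, and $\omega(p)\le K$. Lemma 4(c) and Lemma 5 with $k>8K$ give $V_t(p)<K+1$ for some $t$. By Lemma 1(b), the vertex is dominated by $h(L)$ for some $h\in\mathcal B_{t+1}$. A convex combination of these finitely many functions dominates $f$ on the items. The symmetry argument with $\varepsilon=0$ then gives equality on $X$.

Finally, let $f$ be continuous. Choose a uniform grid $X$ of the cube such that $f$ varies by at most $\varepsilon/2$ on each closed cell, and apply (ii) with $\varepsilon/2$. Let $x$ lie in a cell with lowest corner $x^-$ and highest corner $x^+$. Since $h$ is non-decreasing,

$$f(x)-\varepsilon\le h(x^-)\le h(x)\le h(x^+)\le f(x)+\varepsilon.$$

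Doubling $C$ completes the proof. □

### 4.4. The necessary depth

The next lemma limits the progress of one layer, whichever MDFFs it uses.

**Lemma 7.** *Let $\eta\in(0,1)$ and $\xi\in P_0$. Suppose that for every VP-DFF $h$ there is a set $H$ of items such that:*

1. *the items of $H$, taken once each, fit into one bin;*
2. *$\xi_i\le1$ for $i\in H$;*
3. *$h(l_i)\le\eta$ for $i\notin H$.*

*Then $h(L)\cdot\xi\le(1-\eta)^{-t}$ for all $h\in\mathcal F_t$.*

**Proof.** We use induction on $t$. The case $t=0$ follows from $\xi\in P_0$. By linearity, it suffices in the induction step to treat $g\circ h$, with $g$ an MDFF and $h\in\mathcal F_t$.

Put $y=h(L)$ and $\zeta=(1-\eta)^{t+1}\xi$, so that $y\cdot\zeta\le1-\eta$. Let $H$ be the set associated with $h$. Let $\kappa$ be the largest ratio $g(y_i)/y_i$ over the $i\notin H$ with $y_i>0$, and let $y^*\le\eta$ be a value of $y_i$ that attains it. If there is no such $i$, put $\kappa=0$. Since $g(0)=0$, we have $g(y_i)\le\kappa y_i$ for all $i\notin H$.

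For $R\subseteq H$, the sum $y(R)=\sum_{i\in R}y_i$ is at most 1. Apply the dual feasibility of $g$ to these numbers together with $\lfloor(1-y(R))/y^*\rfloor$ copies of $y^*$, using no copies if $\kappa=0$. We obtain

$$\sum_{i\in R}g(y_i)+\kappa\,(1-y(R)-\eta)\le1.$$

Average this over a random $R$ that contains each $i\in H$ with probability $\zeta_i\le1$:

$$\sum_{i\in H}\zeta_ig(y_i)+\kappa\Big(1-\eta-\sum_{i\in H}\zeta_iy_i\Big)\le1.$$

The expression in parentheses is at least $\sum_{i\notin H}\zeta_iy_i$. Hence $\sum_i\zeta_ig(y_i)\le1$, as required. □

**Example 1.** Let $m\ge2$, let $N\ge2$ be an integer, and let $0<\delta<1$. Take

$$l_1=e_2,\qquad l_2=(e_1+\delta e_2)/N.$$

The patterns are $(1,0)$ and $(0,j)$ with $j\le N$, so $\omega((1,1/N))=1$. Lemma 7 applies with $\xi=(1-\delta,N)$, $H=\{1\}$ and $\eta=1/N$. Thus every $h\in\mathcal F_t$ satisfies

$$h(l_1)+Nh(l_2)\le\frac{(1-1/N)^{-t}}{1-\delta}.\tag{7}$$

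**Example 2.** Let $K$ be an integer with $2\le K\le m$, and let $0<\delta\le1/(4m)$. Take

$$l_i=(1-K\delta)e_i+\delta w,\qquad i=1,\dots,m.$$

No item fits twice into a bin. A set of $j$ distinct items has loads $1+(j-K)\delta$ and $j\delta$, so it fits if and only if $j\le K$. Hence $\omega((1/K,\dots,1/K))=1$.

Lemma 7 applies with $\xi_i=1/(1+m\delta)$ for all $i$ and $\eta=1/K$, where $H$ consists of $K$ items with the largest values of $h$. Thus every $h\in\mathcal F_t$ satisfies

$$\sum_{i=1}^mh(l_i)\le(1+m\delta)(1-1/K)^{-t}.\tag{8}$$

Let $D(m,\varepsilon)$ be the least $t$ such that every VP-MDFF is, on every finite set, within $\varepsilon$ of some function of $\mathcal F_t$.

**Theorem 2.** *For $m\ge2$ and $0<\varepsilon\le1/8$,*

$$\max\left\{\frac1{30\,\varepsilon},\ \frac{\ln(\varepsilon m)}{6\,\varepsilon}\right\}\le D(m,\varepsilon)\le\frac{C\log m}{\varepsilon}.$$

*The two sides have the same order if $m$ is fixed, or if $\varepsilon\ge m^{-\gamma}$ for a fixed $\gamma<1$.*

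**Proof.** The upper bound is Theorem 1. Let $t=D(m,\varepsilon)$. We use the inequalities $(1-1/N)^{-1}\le e^{1/(N-1)}$ for $N\ge2$, and $\lfloor y\rfloor-1\ge y/3$ for $y\ge2$.

Take Example 1 with $N=\lfloor1/(4\varepsilon)\rfloor$. By (D4), some VP-MDFF has $f(L)\ge(1,1/N)$. A function $h\in\mathcal F_t$ within $\varepsilon$ of $f$ on the items has

$$h(l_1)+Nh(l_2)\ge2-\varepsilon-N\varepsilon\ge3/2.$$

Letting $\delta\to0$ in (7) gives $t\ge(N-1)\ln(3/2)\ge1/(30\varepsilon)$.

The other bound is trivial if $\varepsilon m\le1$. Otherwise, take Example 2 with $K=\lfloor1/(2\varepsilon)\rfloor$, which lies between 4 and $m$. In the same way, some $h\in\mathcal F_t$ has

$$\sum_ih(l_i)\ge m(1/K-\varepsilon)\ge\varepsilon m.$$

Letting $\delta\to0$ in (8) gives $t\ge(K-1)\ln(\varepsilon m)\ge\ln(\varepsilon m)/(6\varepsilon)$. □

## 5. Lower bounds for the $m$D-VPP based on compositions

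An error of $\varepsilon$ per item can be serious when a bin holds many items. In this section, we therefore measure the relative quality of the bounds. Let

$$\rho(m,t):=\sup\ \frac{z_{CG}}{\sup_{h\in\mathcal F_t}z[h]},$$

where the outer supremum is over all instances of the $m$D-VPP.

First, we bound the contribution of items whose value or size is small. The proof uses the randomized rounding with sorted alteration of Chekuri et al. (2019).

**Lemma 8.** *For $c\ge0$, we have $V_0(c)\le9\,\omega(c)+32\,m\max_ic_i\sigma_i$.*

**Proof.** Let $\xi\in P_0$ be optimal, and let $y=\xi-\lfloor\xi\rfloor\in P_0$. We have $c\cdot\lfloor\xi\rfloor\le\omega(c)$, so it remains to bound $c\cdot y$.

Select each item $i$ independently with probability $y_i/8$. For each coordinate $d$, fix an order of the items by non-decreasing $l_{id}$. Let $Y_{id}$ be the total size in coordinate $d$ of the selected items that precede $i$. Discard a selected item $i$ if $Y_{id}+l_{id}>1$ for some $d$. The remaining items form a pattern, as one sees by considering the last of them in each order.

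We claim that $\Pr(Y_{id}+l_{id}>1)\le32\,l_{id}^2$. Write $\ell=l_{id}$. The claim is clear if $\ell=0$ or $\ell>1/2$. Otherwise, all summands of $Y_{id}$ are at most $\ell$. Since $e^z\le1+2z$ on $[0,1]$,

$$\mathbb E\,e^{Y_{id}/\ell}\le\exp\Big(\sum_j\frac{y_jl_{jd}}{4\ell}\Big)\le e^{1/(4\ell)}.$$

By Markov's inequality, $\Pr(Y_{id}>1/2)\le e^{-1/(4\ell)}\le32\ell^2$, which proves the claim.

The variable $Y_{id}$ is independent of the selection of $i$. So the expected discarded value is at most

$$4\sum_d\sum_ic_iy_il_{id}^2\le4m\max_ic_i\sigma_i.$$

Hence $c\cdot y/8\le\omega(c)+4m\max_ic_i\sigma_i$, and the lemma follows. □

**Proposition 1.** *If $c\ge0$, $\omega(c)\le1$ and $\tau=2^\nu$ with $\nu\in\mathbb N$, then $V_{252\tau}(c)\le21+44\,m/\tau$.*

**Proof.** By Lemma 8, the restriction of $c$ to the items with $c_i\sigma_i\le1/\tau$ has $V_0\le9+32m/\tau$.

Every other item has $1/\tau<c_i\le1$. Round its value down to $\hat c_i=2^{-j}$ with $0\le j\le\nu$, so that $c_i<2\hat c_i$. Partition the coordinates into $\lceil m/\tau\rceil$ blocks of size at most $\tau$, and assign each of these items to the block that contains $d(i)$. We will show that the restriction of $\hat c$ to each block has $V_{252\tau}\le6$. Subadditivity then gives

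$$V_{252\tau}(c)\le9+32m/\tau+12\lceil m/\tau\rceil\le21+44m/\tau.$$

Fix a block. We first treat each value $2^{-j}$ separately, and then merge the values.

Let $p^j$ be the indicator vector of the items of the block with $\hat c_i=2^{-j}$. Then $\omega(p^j)\le2^j$. By (1) and $c_i\sigma_i>1/\tau$, these items satisfy

$$1/\sigma_i\le\min\{2^{j+1},\ 2\tau/2^j\}.$$

Split the block into at most $4^{\nu-j}$ parts, each with at most $\max\{1,4^j/\tau\}$ coordinates. By (3), the restriction of $p^j$ to each part has $V_0\le2^{j+1}$. Lemma 4(b) with $K=2^j$ brings the value of $p^j$ down to $6\cdot2^j$ within $168\cdot2^j(\nu-j)\le84\tau$ layers. Thus

$$V_{84\tau}(p^j)\le6\cdot2^j\qquad(j=0,\dots,\nu).$$

Now put $\pi^0=p^0$ and $\pi^j=2\pi^{j-1}+p^j$. The integer vector $\pi^j$ is $2^j$ times a restriction of $\hat c$, so $\omega(\pi^j)\le2^j$. Let $t_0=84\tau$ and $t_j=t_{j-1}+84\cdot2^j$. By induction, Lemma 4(b) applied to the two summands of $\pi^j$ gives $V_{t_j}(\pi^j)\le6\cdot2^j$. Finally, $t_\nu\le252\tau$, and $\pi^\nu/\tau$ is the restriction of $\hat c$ to the block. □

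**Theorem 3.** *There is an absolute constant $C'$ such that, for all $m\ge2$ and $t\ge1$,*

$$\max\left\{2,\ \frac{m}{e\,(t+1)}\right\}\le\rho(m,t)\le2+C'\left(\frac mt+\sqrt{\frac mt}\right).$$

*The upper bound also holds with $\mathcal B_t$ in place of $\mathcal F_t$. In particular, $\rho(m,t)=\Theta(1+m/t)$, and $\lim_{t\to\infty}\rho(m,t)=2$ for each $m\ge2$.*

**Proof.** We start with the lower bounds. Give the items of Example 1 the demands $(1,N)$. Then $z_{CG}\ge2$ by (2). The right-hand side of (7) tends to 1 as $N\to\infty$ and $\delta\to0$. Hence $\rho(m,t)\ge2$.

If $t+1\le m$, take Example 2 with unit demands and $K=t+1$. Then $z_{CG}\ge m/K$. Letting $\delta\to0$ in (8) gives

$$\rho(m,t)\ge\frac m{t+1}\Big(1+\frac1t\Big)^{-t}\ge\frac m{e(t+1)}.$$

If $t+1>m$, this bound is trivial.

For the upper bound, let $c$ be optimal in (2). For every $\lambda>V_t(c)$, Lemma 1(a) gives $h\in\mathcal B_t$ with $z[h]\ge z_{CG}/\lambda$. It therefore suffices to bound $V_t(c)$ when $\omega(c)\le1$.

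For $t<252$, Lemma 3 gives $V_t(c)\le1+m$. For larger $t$, apply Proposition 1 with the largest power of two $\tau\le t/252$. In both cases,

$$V_t(c)=O(1+m/t).\tag{9}$$

To obtain the constant 2, let $k\ge1$ be a power of two. Call an item *small* if $c_i<1/(mk)$, and *large* otherwise. By Lemma 3, the restriction of $c$ to the small items has $V_0\le1+1/k$.

Put $p_i=\lceil mk^2c_i\rceil$ for the large items and $p_i=0$ for the small ones. Then $p\le(1+1/k)mk^2c$, so $\omega(p)\le K:=mk^2+mk$. Proposition 1, applied to $p/K$ with $m\le\tau<2m$, gives $V_{504m}(p)\le65K$. Lemmas 4(a) and 5 then give $V_s(p)\le(1+8/k)K$ for some $s=O(mk^2)$.

The restriction of $c$ to the large items is at most $p/(mk^2)$. Hence there is an absolute constant $C_1$ such that, for $t\ge C_1mk^2$,

$$V_t(c)\le(1+8/k)(1+1/k)+1+1/k\le2+18/k.$$

If $t\ge C_1m$, the largest admissible $k$ yields $V_t(c)\le2+36\sqrt{C_1m/t}$. If $t<C_1m$, then (9) yields $V_t(c)=O(m/t)$. □

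**Remark 1.** The estimates of $V_t$ use only three properties of the sets $P_t$: they are nested compact subsets of $P_0$, they contain the patterns, and they satisfy Lemma 1(c). For rational items, the Chvátal–Gomory closures of $P_0$ have these properties. The upper bound of Theorem 3 therefore also bounds the integrality gap of the $t$-th closure of such an $m$-row packing polytope, for nonnegative objectives and any number of variables.

## 6. Conclusions

In this paper, we showed that projections, convex combinations and the Burdet–Johnson functions generate every maximal vector packing dual-feasible function on any finite set. For an additive error $\varepsilon$, depth $O(\varepsilon^{-1}\log m)$ is enough. Relative errors behave differently: a constant ratio to the column generation bound requires depth $\Theta(m)$, and the ratio 2 cannot be beaten at any fixed depth when $m\ge2$. A better guarantee needs a depth that grows with the instance, or operations other than these two.

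Three questions remain. The bounds of Theorem 2 differ by a factor of up to $O(\log m)$ when $\varepsilon$ is close to or below $1/m$. The exact rate at which $\rho(m,t)$ approaches 2 is not determined. Finally, our compositions may contain exponentially many functions, so they do not by themselves give a fast lower bounding procedure.

## References

Alves, C., Valério de Carvalho, J., Clautiaux, F., & Rietz, J. (2014). Multidimensional dual-feasible functions and fast lower bounds for the vector packing problem. *European Journal of Operational Research, 233*, 43–63.

Blair, C., & Jeroslow, R. (1982). The value function of an integer program. *Mathematical Programming, 23*, 237–273.

Bodur, M., Del Pia, A., Dey, S., Molinaro, M., & Pokutta, S. (2018). Aggregation-based cutting-planes for packing and covering integer programs. *Mathematical Programming, 171*, 331–359.

Burdet, C., & Johnson, E. (1977). A subadditive approach to solve linear integer programs. *Annals of Discrete Mathematics, 1*, 117–144.

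Caprara, A., & Toth, P. (2001). Lower bounds and algorithms for the 2-dimensional vector packing problem. *Discrete Applied Mathematics, 111*, 231–262.

Chekuri, C., Quanrud, K., & Torres, M. (2019). $\ell_1$-sparsity approximation bounds for packing integer programs. arXiv:1902.08698.

Chételat, D., & Lodi, A. (2022). Continuous cutting plane algorithms in integer programming. arXiv:2204.09122.

Chvátal, V. (1973). Edmonds polytopes and a hierarchy of combinatorial problems. *Discrete Mathematics, 4*, 305–337.

Clautiaux, F., Alves, C., & Valério de Carvalho, J. (2010). A survey of dual-feasible and superadditive functions. *Annals of Operations Research, 179*, 317–342.

Del Pia, A. (2026). A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube. arXiv:2609.32210.

Eisenbrand, F., Fiorini, S., Rohwedder, L., & Wei, J. (2026). Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222.

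Eisenbrand, F., & Schulz, A. (2003). Bounds on the Chvátal rank of polytopes in the 0/1-cube. *Combinatorica, 23*, 245–261.

Köppe, M., & Wang, J. (2018). Characterization and approximation of strong general dual feasible functions. arXiv:1801.03591.
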